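# Convex Reconstruction of Matrix Signals from Sums of Kronecker Products: the Gaussian Threshold and the Optimal Number of Terms

Claude

*Autonomous unpublished manuscript*

**Abstract** *We study convex reconstruction of an n-by-n matrix signal from the $m^2$ measurements $\Phi(X)=L^{-1/2}\sum_{\mu=1}^L A_\mu XB_\mu^T$, where the factors are independent m-by-n Gaussian matrices. We determine the order of the number L of Kronecker terms at which this operator becomes as good as an unstructured Gaussian operator for every signal structure. It is $\sqrt n+n/m$. Above this order, Φ satisfies Gordon's escape theorem on every cone with the sharp constant. Hence every convex regularizer reconstructs robustly once $m^2$ exceeds the statistical dimension of its descent cone by a factor 1+ε. Reconstruction fails below the statistical dimension, provided the term n/m is enlarged by a power of log n. Below this order, and for m = o(n/log n), the Gaussian prediction is wrong by unbounded factors in both directions. As an application, $(2+\varepsilon)ns\log(n/s)$ measurements and slightly more than $\sqrt n$ terms reconstruct any given column-wise s-sparse and $l_1$-column-flat signal with s = o(n).*

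## 1 Introduction

Matrix signals in radar, imaging and covariance sketching are often measured by acting on rows and columns separately, so that the data are $AXB^T$ [2,3]. Sums of several such terms are more flexible and are used in compressive imaging [4]. A sum of $L$ terms has $2Lmn$ parameters, against $m^2n^2$ for a general operator.

The benchmark for these operators is the unstructured Gaussian operator. Gordon's theorem [5] bounds its minimum singular value on any cone. Convex reconstruction changes from failure to success when the number of measurements crosses the statistical dimension of the descent cone [6,7].

This threshold is known to persist for independent entries [8] and for classes of independent rows [9], in proportional regimes. Sharp thresholds were recently obtained for the independent rank-one measurements of ellipsoid fitting [10,11]. The small-ball method also needs independent rows [12]. For structured operators with dependent rows, the general embedding theorems lose constant or logarithmic factors [13,14]. The Gaussian threshold is known for basis pursuit with incoherent operators when the support and signs are random [15]. The matrix min-max theorem of [16] treats a fixed number of columns. For a single Kronecker product, [3] recovers matrices that are sparse in every row and column from a nearly optimal number of measurements.

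Tian [1] proposed to carry the convex geometric approach over to $AXB^T$ and to $\sum_\mu A_\mu XB_\mu^T$. His signals are column-wise sparse with equal column $l_1$-norms, and his regularizer is $|||X|||_1=\max_j|\mathbf x_j|_1$. His argument treats the $m^2$ measurements as independent. They are not, and the bound stated there for one product is false (Remark 6.2). This leaves the underlying question: how many Kronecker terms make the Gaussian theory valid?

**Contributions and Paper Organization** Write $a\gg b$ for $a/b\to\infty$, and let $m\to\infty$. The answer has three parts.

1. If $L\gg\sqrt n+n/m$, Gordon's bound holds on every cone up to an error $o(m)$ (Theorem 4.1).
2. If $L\gg\sqrt n+(n/m)\log^7n$ and $m\gg\log^7n$, every convex regularizer has its phase transition at the statistical dimension (Theorems 5.1 and 5.2).
3. If $L\ll\sqrt n+n/m$ and $m\ll n/\log n$, both sides of this prediction fail by unbounded factors (Theorem 6.1).

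In particular, for $\sqrt n\log^7n\le m\ll n/\log n$, the Gaussian phase transition holds for all convex cones when $L\gg\sqrt n$, and it does not when $L\ll\sqrt n$.

The critical order comes from a rank count. The operator $\Phi^T\Phi$ sends a rank-one matrix to a matrix of rank at most $L\min(L,m)$, whereas its Gaussian counterpart produces rank $n$. Parts 1 and 3 say that this count gives the right order for Gordon's theorem.

Sec. 3 compares Φ with a Gaussian operator on matrices whose singular values are spread out. Sec. 4 handles the low-rank part of a signal direction. Sec. 5 handles the low-rank part of a dual certificate, where the Gaussian comparison is unavailable. Sec. 6 proves the lower bounds on $L$.

## 2 Basic Problem, Related Concepts and Fundamental Facts

**Conventions and Notations** All matrices are real and $\langle X,Y\rangle=\mathrm{tr}(X^TY)$. The Frobenius, operator and nuclear norms are $|X|$, $\|X\|$ and $\|X\|_*$. Unit balls and spheres refer to $|\cdot|$ unless stated otherwise. Projectors are orthogonal, and $P^\perp=I-P$. The letters $C,c$ denote positive absolute constants whose values may change.

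We assume $n\ge3$, $m\le n$ and $L\le n^2$. The last restriction is natural, since every operator is a sum of $mn$ Kronecker terms. Put $\ell=\min(L,m)$. The matrices $G\in R^{n\times n}$, $H\in R^{m\times m}$ and the operator $\Gamma:R^{n\times n}\to R^{m\times m}$ have independent $N(0,1)$ entries and are independent of everything else.

### 2.1 Basic Problem

Let $A_\mu,B_\mu\in R^{m\times n}$, $\mu=1,\dots,L$, have independent $N(0,1)$ entries. Write $A=(A_\mu)$ and $B=(B_\mu)$. The measurement operator and its adjoint are
$$\Phi(X)=L^{-1/2}\sum_\mu A_\mu XB_\mu^T,\qquad \Phi^T(Y)=L^{-1/2}\sum_\mu A_\mu^TYB_\mu .$$
For a proper convex function $F$, a signal $X$ with $F(X)<\infty$, and data $Y=\Phi(X)+e$ with $|e|\le\eta$, consider

*Problem* $MP_{F,\eta}$: $\quad\inf F(Z)\quad$ s.t. $Z\in R^{n\times n}$, $|Y-\Phi(Z)|\le\eta$.

### 2.2 Related Concepts

The descent cone is $D(F,X)=\{U:F(X+tU)\le F(X)\text{ for some }t>0\}$. The width of a bounded set is $w(T)=E\sup_{U\in T}\langle G,U\rangle$. It does not increase under orthogonal projection. For a cone $K\neq\{0\}$, $w(K)$ denotes the width of its intersection with the unit sphere, and
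$$\lambda_{\min}(\Phi;K)=\inf\{|\Phi(U)|:U\in K,\ |U|=1\}.$$
For a convex cone $K$, let $T$ be its intersection with the unit ball. Its *statistical dimension* is $\delta(K)=E(\sup_{U\in T}\langle G,U\rangle)^2$. The supremum has variance at most 1, so
$$w(K)\le w(T)\le\sqrt{\delta(K)}\le w(T)+1.\tag{2.1}$$

### 2.3 Fundamental Facts

**FACT 2.1** [6] For $\eta=0$, $X$ is the unique minimizer of $MP_{F,\eta}$ iff $\ker\Phi\cap D(F,X)=\{0\}$. In general every minimizer satisfies $|X^*-X|\le2\eta/\lambda_{\min}(\Phi;D(F,X))$.

**FACT 2.2** [17] Let $g$ be a standard Gaussian vector.

(1) If $f$ is κ-Lipschitz, then $P[f(g)-Ef(g)\ge t]\le e^{-t^2/2\kappa^2}$ and $\mathrm{Var}f(g)\le\kappa^2$. For $N$ such functions, $E\max_if_i\le\max_iEf_i+\kappa\sqrt{2\log N}$.

(2) The singular values of a $p$-by-$q$ standard Gaussian matrix, $p\ge q$, lie within $\sqrt q+t$ of $\sqrt p$ with probability at least $1-2e^{-t^2/2}$.

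(3) (Hanson–Wright) $P[|g^TJg-\mathrm{tr}J|\ge t]\le2\exp(-c\min(t^2/|J|^2,\ t/\|J\|))$.

**FACT 2.3** [17] (1) For $0<t\le1$, a symmetric convex body $\mathcal B$ of dimension $d$ is covered by $(3/t)^d$ translates of $t\mathcal B$ centered in $\mathcal B$. We call their centers a *t-net* of $\mathcal B$.

(2) (Sudakov) A bounded set $T$ is covered by $\exp(Cw(T)^2/t^2)$ balls of radius $t$ centered in $T$.

(3) (Dual Sudakov) The unit ball of $R^{n\times n}$ is covered by $\exp(Cn/t^2)$ operator-norm balls of radius $t$ centered in it.

A 1/2-net of the unit ball of $R^{m\times m}$ and FACT 2.2(1) give, for $T$ in the unit ball,
$$E\sup_{V\in T}|\Gamma(V)|\le2w(T)+4m.\tag{2.2}$$

**FACT 2.4** (Gordon [5]; see [18]) Let $V_s$ and $Y_t$ be continuous maps from compact sets into the unit balls of $R^{n\times n}$ and $R^{m\times m}$, and let ψ be continuous. Then
$$E\min_s\max_t[\langle\Gamma V_s,Y_t\rangle+\psi(s,t)]\ \ge\ E\min_s\max_t[\,|Y_t|\langle G,V_s\rangle+|V_s|\langle H,Y_t\rangle+\psi(s,t)]-1.$$
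The same holds with $\min_t\max_s$ on both sides. The $-1$ pays for the scalar Gaussian term in Gordon's inequality.

**FACT 2.5** [19] For independent random symmetric $d$-by-$d$ matrices $\Xi_i$ and $\beta>0$, the smallest eigenvalue of $\sum_i\Xi_i$ is at most $t$ with probability at most $d\,e^{\beta t}\prod_i\|Ee^{-\beta\Xi_i}\|$.

## 3 Basic Comparison Between Φ and the Gaussian Operator

Let γ be smaller than a suitable absolute constant, and let $C_0$ be a large absolute constant. In this section $r,\rho>0$ are real numbers with
$$r\ge\frac{C_0n}{\gamma^2L},\qquad\rho\ge\frac{C_0m}{\gamma^2L},\qquad(1+r)(1+\rho)\le\gamma^4m.\tag{3.1}$$
Define two symmetric convex bodies of *spread* matrices,
$$\mathcal Y=\{Y\in R^{m\times m}:|Y|\le1,\ \|Y\|\le r^{-1/2}\},\qquad\mathcal V=\{V\in R^{n\times n}:|V|\le1,\ \|V\|\le2\rho^{-1/2}\},$$
and the norm $|z|_{\mathcal Y}=\max_{Y\in\mathcal Y}\langle z,Y\rangle\le|z|$.

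### 3.1 Covariance of the Measurements

Put $M(Q)=L^{-1}\sum_\mu B_\mu^TQB_\mu$. Given $B$, the variables $\langle\Phi U,Y\rangle=L^{-1/2}\sum_\mu\langle A_\mu,YB_\mu U^T\rangle$ are jointly Gaussian, and
$$\mathrm{Cov}_A(\langle\Phi U,Y\rangle,\langle\Phi U',Y'\rangle)=\langle M(Y^TY'),U^TU'\rangle.\tag{3.2}$$
The first lemma is a two-parameter form of the net argument for randomizing quantum channels [20].

**Lemma 3.1** With probability at least $1-Ce^{-n}$, we have $\|M(I)-mI\|\le\gamma m$ and, for all $Q\in R^{m\times m}$ and $R\in R^{n\times n}$,
$$|\langle M(Q),R\rangle-\mathrm{tr}Q\,\mathrm{tr}R|\le\gamma\max(\|Q\|_*,r\|Q\|)\max(\|R\|_*,\rho\|R\|).\tag{3.3}$$

*Proof* Since $Lm\ge C_0n/\gamma^2$, the first claim is FACT 2.2(2) for the matrix obtained by stacking the $B_\mu$.

Let $r'=\max(1,\lfloor r\rfloor)$ and $\rho'=\max(1,\lfloor\rho\rfloor)$. Let $\mathcal Q_k^d$ be the set of $d$-by-$d$ matrices of rank at most $k$ and operator norm at most 1. The unit ball of $\max(\|\cdot\|_*,k\|\cdot\|)$ is the convex hull of $\mathcal Q_k^d/k$. So it suffices to bound the bilinear form on the left of (3.3) by $\gamma r'\rho'$ on $\mathcal Q_{r'}^m\times\mathcal Q_{\rho'}^n$.

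Writing each element as $Q_1Q_2^T$ with $d$-by-$k$ contractions shows that $\mathcal Q_k^d$ has a 1/8-net of size $e^{Ckd}$ in operator norm. The error of this approximation is 1/8 times a sum of two elements of $\mathcal Q_k^d$. Hence the supremum of the form is at most twice its maximum on the nets.

For fixed $Q,R$ in the nets, $\langle M(Q),R\rangle$ is a quadratic form in $B$ with mean $\mathrm{tr}Q\,\mathrm{tr}R$. Its matrix $J$ has $|J|^2\le r'\rho'/L$ and $\|J\|\le1/L$. It deviates by $\gamma r'\rho'/2$ with probability at most $2\exp(-c\gamma^2Lr'\rho')$. Since $\gamma^2Lr'\rho'\ge(C_0/4)(\rho'n+r'm)$, a union bound finishes the proof. □

Call $B$ *good* if it satisfies Lemma 3.1. For good $B$, (3.2) and (3.3) have three consequences.

**(P1)** For $Y,Y'\in\mathcal Y$ and $U,U'\in\mathcal V$, the covariance (3.2) is within $4\gamma$ of $\langle Y,Y'\rangle\langle U,U'\rangle$.

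**(P2)** For $Y\in\mathcal Y$ and any $U$, $\mathrm{Var}_A\langle\Phi U,Y\rangle\le2(1+\rho)|U|^2$.

**(P3)** The rows of $\Phi(U)$ are independent with covariance $S_U=L^{-1}\sum_\mu B_\mu U^TUB_\mu^T$. Its trace lies in $(1\pm\gamma)m|U|^2$. Its $\lceil r\rceil$ largest eigenvalues have average at most $2(1+\rho)|U|^2$, hence sum at most $2\gamma^4m|U|^2$.

For the last assertion, take $Q$ to be a projector of rank $\lceil r\rceil$ divided by its rank, and use $\langle S_U,Q\rangle=\langle M(Q),U^TU\rangle$.

### 3.2 Comparison of Max-Min Values

The next lemma uses Gaussian interpolation with a soft max-min, as in [21]. Its error depends on the width of the set of signal directions, with no covering number of that set.

**Lemma 3.2** Fix a good $B$ and a compact convex set $\mathcal W\subset\mathcal V$. For $(i,j)$ in a finite set $I\times J$ of size $N$, let $Y_{ij}\in\mathcal Y$, and let $f_{ij}$ be a convex function on $R^{n\times n}$ whose subgradients lie in $\mathcal W$. Put $\Psi(\Phi)=\max_i\min_jf_{ij}(\Phi^TY_{ij})$. Then
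$$|E_A\Psi(\Phi)-E\Psi(\Gamma)|\le C\sqrt\gamma\,\big(w(\mathcal W)+\sqrt{\log2N}+\sqrt{\rho n}\,\big).$$
Moreover, $\Psi(\Phi)$ is a 2-Lipschitz function of $A$.

*Proof* The last claim follows from (P1), since $f_{ij}$ is a supremum of affine functions with slopes in $\mathcal W$.

Write $\alpha=(i,j)$. Replace $f_\alpha$ by its Moreau envelope $\min_{Z'}[f_\alpha(Z')+|Z-Z'|^2/2\tau]$, and convolve with a narrow Gaussian. This changes the function by at most τ. The result $\tilde f_\alpha$ is smooth, its gradient lies in $\mathcal W$, and $0\preceq\nabla^2\tilde f_\alpha\preceq\tau^{-1}I$. Replace the max-min by
$$\Theta(x)=\beta^{-1}\log\sum_i\Big(\sum_je^{-\beta x_{ij}}\Big)^{-1},$$
at a cost of at most $\beta^{-1}\log N$. The first derivatives of Θ are nonnegative and sum to 1. Also $\sum_{\alpha,\alpha'}|\partial_\alpha\partial_{\alpha'}\Theta|\le4\beta$.

Compare $Z_\alpha=\Phi^TY_\alpha$ with $Z'_\alpha=\Gamma^TY_\alpha+\sqrt\gamma\,G_\alpha$, where the $G_\alpha$ are independent copies of $G$. Let $\Delta_{\alpha\alpha'}$ be the covariance form of $(Z_\alpha,Z_{\alpha'})$ minus that of $(Z'_\alpha,Z'_{\alpha'})$. Along the path $\sqrt tZ+\sqrt{1-t}Z'$, Gaussian integration by parts shows that the derivative of $E\Theta((\tilde f_\alpha)_\alpha)$ is
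$$\frac12E\sum_{\alpha,\alpha'}\partial_\alpha\partial_{\alpha'}\Theta\cdot\Delta_{\alpha\alpha'}(\nabla\tilde f_\alpha,\nabla\tilde f_{\alpha'})+\frac12E\sum_\alpha\partial_\alpha\Theta\cdot\langle\Delta_{\alpha\alpha},\nabla^2\tilde f_\alpha\rangle.$$
By (P1), the first term is at most $10\beta\gamma$.

For the second, diagonalize $\nabla^2\tilde f_\alpha$ in an orthonormal basis $(V_k)$ of $R^{n\times n}$, with eigenvalues $\lambda_k$. Put $R=\sum_k\lambda_kV_k^TV_k$ and $Q=Y_\alpha^TY_\alpha$. Since $\sum_kV_k^TV_k=nI$, we have $0\preceq R\preceq(n/\tau)I$. By (3.3),
$$\langle\Delta_{\alpha\alpha},\nabla^2\tilde f_\alpha\rangle=\langle M(Q),R\rangle-\mathrm{tr}Q\,\mathrm{tr}R-\gamma\,\mathrm{tr}R\le\gamma\rho n/\tau.$$

Removing the matrices $G_\alpha$ costs at most
$$\sqrt\gamma\,E\max_\alpha\max_{V\in\mathcal W}\langle G_\alpha,V\rangle\le\sqrt\gamma\,(w(\mathcal W)+\sqrt{2\log N}).$$
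Taking $\beta=\sqrt{\log(2N)/\gamma}$ and $\tau=\sqrt{\gamma\rho n}$ bounds $E_A\Psi(\Phi)-E\Psi(\Gamma)$. For the reverse inequality, add $\sqrt\gamma\,G_\alpha$ to $\Phi^TY_\alpha$ instead and exchange the two families. □

### 3.3 Separating the Low-Rank Part

**Lemma 3.3** There is a family $\mathcal P$ of at most $e^{C\rho n}$ projectors on $R^n$, each of rank at most ρ, such that every $U$ with $|U|\le1$ has $P^\perp U\in\mathcal V$ for some $P\in\mathcal P$.

*Proof* For $\rho\le1$ take $\mathcal P=\{0\}$. Otherwise apply FACT 2.3(3) with $t=\rho^{-1/2}$. For each center, let $P$ project onto its left singular vectors with singular value above $t$. There are at most ρ of these, and $\|P^\perp U\|\le2t$ throughout the corresponding ball. □

## 4 Number of Measurements for Robust Reconstruction

In this section assume $L\ell\ge C_1\gamma^{-8}n$ and $m\ge C_1\gamma^{-4}$, where $C_1$ is sufficiently large in terms of $C_0$. Set $r=C_0n/(\gamma^2L)$ and $\rho=C_0m/(\gamma^2L)$. Then $\rho\le r\le C_0\gamma^6m/C_1$ and $r\rho\le C_0^2\gamma^4m/C_1$, so (3.1) holds. Since $\rho n=rm$, we also have
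$$(1+\rho)(1+\rho n)\le\gamma^4m^2.\tag{4.1}$$

### 4.1 The Low-Rank Part

We use the net argument from Milman's proof of Dvoretzky's theorem.

**Lemma 4.1** For good $B$ and $P\in\mathcal P$,
$$E_{A,H}\sup\big\{\,\big||\Phi(V)+tH|_{\mathcal Y}-m\big|:\ V=PV,\ |V|^2+t^2=1\big\}\le C\gamma m.$$

*Proof* Fix $(V,t)$ and put $z=\Phi(V)+tH$. Its rows are independent with covariance $S=S_V+t^2I$, which satisfies the bounds in (P3) with $|U|=1$. Thus $E|z|_{\mathcal Y}\le E|z|\le(1+\gamma)m$.

Let Π project onto the $\lceil r\rceil$ leading eigenvectors of $S$, and let $z'=z\Pi^\perp$. The rows of $z'$ have a covariance of trace at least $(1-2\gamma)m$ and norm at most $2(1+\rho)$. By FACT 2.2, outside an event of probability at most γ,
$$|z'|\ge(1-C\gamma)m,\qquad r\|z'\|^2\le18r(1+\rho)m\le|z'|^2.$$
In that case $z'/|z'|\in\mathcal Y$, so $|z|_{\mathcal Y}\ge|z'|$. Hence $E|z|_{\mathcal Y}$ is within $C\gamma m$ of $m$.

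By (P2), $|z|_{\mathcal Y}$ is $\sqrt{2(1+\rho)}$-Lipschitz in $(A,H)$. The pairs $(V,t)$ form the unit sphere of a space of dimension at most $1+\rho n$. Let Δ be the largest deviation from $m$ on a γ-net of this sphere. By (4.1),
$$E\Delta\le C\gamma m+C\sqrt{(1+\rho)(1+\rho n)\log(3/\gamma)}\le C\gamma m.$$
The map $(V,t)\mapsto|\Phi(V)+tH|_{\mathcal Y}$ is a seminorm. Its maximum on the sphere is therefore at most $(m+\Delta)/(1-\gamma)$, and its deviation from $m$ there is at most $\Delta+\gamma(m+\Delta)/(1-\gamma)$. □

### 4.2 Gordon's Theorem for Φ

**Theorem 4.1** Let $0<\varepsilon<1$, $m\ge C\varepsilon^{-12}$ and $L\ge C\varepsilon^{-24}(\sqrt n+n/m)$. For every cone $K\subset R^{n\times n}$, convex or not,
$$P[\lambda_{\min}(\Phi;K)\ge(1-\varepsilon)m-w(K)]\ge1-Ce^{-m}.$$

*Proof* Take $\gamma=c\varepsilon^3$, so that the assumptions of this section hold. We may assume $w:=w(K)\le m$. Fix a good $B$. Let $T$ be the closure of the intersection of $K$ with the unit sphere. The sets $T_P=\{U\in T:P^\perp U\in\mathcal V\}$, $P\in\mathcal P$, cover $T$. For nonempty $T_P$ put $\xi_P=\min_{U\in T_P}|\Phi U|_{\mathcal Y}$. We claim
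$$E_A\xi_P\ge m-w-C\gamma^{1/3}m.\tag{4.2}$$

By FACT 2.3(2), cover $T_P$ by at most $\exp(C\gamma^{-1/3}m^2)$ balls of radius $\gamma^{1/6}$ with centers $U_i\in T_P$. Let $T_i$ be the convex hull of the part of $T_P$ in the $i$-th ball, and let $\tilde T=\bigcup_iT_i$. Every $U\in T_i$ satisfies
$$1\ge|U|\ge\langle U,U_i\rangle\ge1-\gamma^{1/3}/2.\tag{4.3}$$
For a γ-net $(Y_j)$ of $\mathcal Y$,
$$\xi_P\ge\min_i\max_j\min_{U\in T_i}\langle\Phi U,Y_j\rangle.$$

Condition on the matrices $A_\mu P$. Then $\Phi(PU)$ is deterministic, while $\Phi(P^\perp U)$ depends only on the independent matrices $A_\mu P^\perp$. Apply Lemma 3.2 with $\mathcal W=-P^\perp\mathrm{conv}\,T_P$, whose width is at most $w$, and
$$f_{ij}(Z)=\max_{U\in T_i}[-\langle Z,P^\perp U\rangle-\langle\Phi(PU),Y_j\rangle].$$
Here $\log N\le C\gamma^{-1/3}m^2$. With $\tilde\Phi(U)=\Phi(PU)+\Gamma(P^\perp U)$, we obtain
$$E_A\xi_P\ge E\min_i\max_j\min_{U\in T_i}\langle\tilde\Phi U,Y_j\rangle-C\gamma^{1/3}m.$$
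Replacing the net by all of $\mathcal Y$ costs at most $\gamma E\max_{U\in\tilde T}|\tilde\Phi U|_{\mathcal Y}$. This is at most $C\gamma m$ by Lemma 4.1 and (2.2). Since $T_i$ and $\mathcal Y$ are compact and convex, the minimax theorem gives
$$E_A\xi_P\ge E\min_{U\in\tilde T}|\tilde\Phi U|_{\mathcal Y}-C\gamma^{1/3}m.$$
By FACT 2.4, the last expectation is at least
$$E\min_{U\in\tilde T}\big|\Phi(PU)+|P^\perp U|H\big|_{\mathcal Y}-E\Big(\max_{V\in\mathcal W}\langle G,V\rangle\Big)_+-1.$$
The first term is at least $(1-C\gamma^{1/3})m$ by Lemma 4.1 and (4.3). The second expectation is at most $w+1$. This proves (4.2).

By (P2), $\xi_P$ is $\sqrt{2(1+\rho)}$-Lipschitz in $A$. By (3.1), it falls $\gamma m$ below its mean with probability at most $\exp(-\gamma^{-2}(1+r)m/4)$. There are at most $e^{Crm}$ projectors, and $\lambda_{\min}(\Phi;K)\ge\min_P\xi_P$. A union bound and Lemma 3.1 complete the proof. □

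## 5 Necessary Condition on Number of Measurements

To prove failure we must exclude every dual certificate $Y$, including those of low rank. We split $Y$ into a low-rank part and a spread part. An analogous split of dual vectors into a head and a low-influence tail is used for independent measurements in [10].

Put $\Lambda=\log n$. In this section assume
$$L^2\ge C_1\gamma^{-8}n,\qquad Lm\ge C_1\gamma^{-8}n\Lambda^7,\qquad m\ge C_1\gamma^{-4}\Lambda^7,$$
and set
$$r=\Big\lceil\frac{C_0n}{\gamma^2L}\Big\rceil,\qquad\rho=\frac{C_0m}{\gamma^2L}+\Lambda^6\,\mathbf 1_{\{L\le m\}},\qquad\theta=\min(1,2\rho^{-1/2}),\qquad q=2r.$$
Every $V\in\mathcal V$ has $\|V\|\le\theta$. Substitution gives (3.1) and
$$r\Lambda^7\le\gamma^4m,\qquad4r\le\gamma^4L,\qquad\rho n\Lambda\le\gamma^4m^2,\qquad\theta^2\Lambda^6r\le\gamma^4L.\tag{5.1}$$
The last inequality follows from the second when $L\le m$, and from the first when $L>m$.

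### 5.1 Certificates of Low Rank

Fix a compact convex set $\mathcal W\subset\mathcal V$ with $w_0:=w(\mathcal W)\ge m$. Let $h(Z)=\max_{V\in\mathcal W}\langle Z,V\rangle$, and let $V(Z)$ be a measurable choice of maximizer.

**Lemma 5.1** Let $\mathcal G$ be the closed set of tuples $(a_k,b_k)_{k\le q}$ of $L$-by-$n$ matrices for which some $V\in\mathcal W$ satisfies, for all $k\le q$,
$$L^{-1/2}\mathrm{tr}(a_kVb_k^T)\ge\frac{w_0}{4\sqrt q},\qquad|a_kV|\le4\sqrt L,\qquad|b_kV^T|\le4\sqrt L.\tag{5.2}$$
Then $\mathcal G$ has standard Gaussian measure at least 1/2.

*Proof* We construct the stacked $Lq$-by-$n$ matrices $\mathbf a,\mathbf b$ together with $G$. Let $\mathbf b$, $\mathbf a''$ and $G$ be independent standard Gaussian matrices. Put $W=\mathbf b/(2\sqrt{Lq})$ if this matrix is a contraction, and $W=0$ otherwise. Define
$$\mathbf a=WG^T+\mathbf a',\qquad\mathbf a'=(I-WW^T)^{1/2}\mathbf a''.$$
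Given $\mathbf b$, the matrix $\mathbf a$ is standard Gaussian, so the pair has the required law. Given $(\mathbf b,G)$, the matrix $\mathbf a'$ is centered Gaussian with covariance at most the identity.

Take $V=V(G)$, which is independent of $\mathbf b$. Recall that $Lq\ge C_0n/\gamma^2$. With probability at least 0.9, we have $W=\mathbf b/(2\sqrt{Lq})$, $\|G\|\le3\sqrt n$ and $h(G)\ge0.9w_0$. In that case
$$L^{-1/2}\mathrm{tr}(a_kVb_k^T)=\frac{\mathrm{tr}(b_kG^TVb_k^T)}{2L\sqrt q}+L^{-1/2}\langle a'_k,b_kV^T\rangle.$$
Condition only on such a $G$. The first expression on the right has mean $h(G)/(2\sqrt q)$ and variance at most $|G^TV|^2/(2Lq)\le1$. The second has mean zero and variance at most 1. By Chebyshev's inequality, all $2q$ expressions lie within $0.1w_0/\sqrt q$ of their means, except with probability $200q^2/m^2\le0.1$. This gives the first inequality of (5.2).

Each of $b_kV^T$, $b_kG^TV/(2\sqrt{Lq})$ and $a'_kV$ is conditionally a centered Gaussian matrix whose covariance has norm at most 1 and trace at most $L$. All of them have norm at most $2\sqrt L$, except with probability $3qe^{-L/2}\le0.1$. This gives the other two inequalities. □

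**Lemma 5.2** With probability at least $1-Ce^{-m}$, every $Y$ of rank at most $q$ satisfies
$$h(\Phi^TY)\ge\frac{w_0}{8\sqrt q}\|Y\|_*.$$

*Proof* For $x,y\in R^m$, let $a(x)$ and $b(y)$ be the $L$-by-$n$ matrices with rows $x^TA_\mu$ and $y^TB_\mu$. Then
$$x^T\Phi(V)y=L^{-1/2}\mathrm{tr}(a(x)Vb(y)^T).$$
For fixed orthonormal systems $(x_k)_{k\le q}$ and $(y_k)_{k\le q}$, the tuple $\omega=(a(x_k),b(y_k))_{k\le q}$ is standard Gaussian. We show that it is close to $\mathcal G$ for all such systems at once.

Split $\{1,\dots,q\}$ into the blocks $I_j=\{k:2^j\le k<2^{j+1}\}$, $j\ge0$, and put
$$\varphi(\omega)=\min_{g\in\mathcal G}\max_j2^{-j/2}|\omega_{I_j}-g_{I_j}|.$$
This function is 1-Lipschitz and vanishes on $\mathcal G$, so $E\varphi\le2$. It is also $2^{-j/2}$-Lipschitz in block $j$. Let $\varphi_j$ be its Gaussian average over the blocks after $j$, let $\varphi_{-1}=E\varphi$, and put $d_j=\varphi_j-\varphi_{j-1}$. For fixed systems, FACT 2.2(1) in block $j$ gives
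$$P[d_j(\omega)>t]\le\exp(-2^jt^2/2).$$

The function $d_j$ is 2-Lipschitz and involves fewer than $2^{j+1}$ vectors of each system. These initial segments have an $n^{-3}$-net of size $\exp(C2^jm\Lambda)$. Since $L\le n^2$, the linear maps $a(\cdot)$ and $b(\cdot)$ have norm at most $4n^{3/2}$ with probability at least $1-Ce^{-m}$. A union bound therefore gives $d_j\le C\sqrt{m\Lambda}$ for all $j$ and all systems, with probability at least $1-Ce^{-m}$. Summing over $j$,
$$\varphi(\omega)\le D:=C\sqrt m\,\Lambda^{3/2}\quad\text{for all systems.}$$

Now let $Y=\sum_{k\le q}\sigma_kx_ky_k^T$ be a singular value decomposition with $\sigma_1\ge\dots\ge\sigma_q\ge0$. Choose $g\in\mathcal G$ attaining $\varphi(\omega)$, and let $V$ satisfy (5.2) for $g$. Let $e_k$ be the distance between the $k$-th pairs of ω and $g$. For every $t\le q$,
$$\sum_{k\le t}e_k^2\le2tD^2,\qquad\sum_{k\le t}e_k\le\sqrt2\,tD.$$
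Expanding the bilinear form around $g$ gives
$$x_k^T\Phi(V)y_k\ge\frac{w_0}{4\sqrt q}-4\sqrt2\,e_k-\frac{\theta e_k^2}{2\sqrt L}.$$
By (5.1), $8D+\theta D^2/\sqrt L\le C\gamma^2m/\sqrt q$. Hence $\sum_{k\le t}x_k^T\Phi(V)y_k\ge tw_0/(8\sqrt q)$ for every $t\le q$. Summation by parts against the decreasing sequence $(\sigma_k)$ proves the lemma. □

### 5.2 Arbitrary Certificates

**Theorem 5.1** Let $0<\varepsilon<1$, $m\ge C\varepsilon^{-12}\log^7n$ and $L\ge C\varepsilon^{-24}(\sqrt n+(n/m)\log^7n)$. If $K$ is a closed convex cone with $\sqrt{\delta(K)}\ge(1+\varepsilon)m$, then
$$P[\Phi(K)=R^{m\times m}]\ge1-Ce^{-m}.$$

*Proof* Take $\gamma=c\varepsilon^3$. A convex cone other than the whole space lies in a closed half-space through the origin. So it suffices to find, for every $Y\ne0$, some $U\in K$ with $\langle\Phi U,Y\rangle>0$.

*Step 1: fixing the low-rank part of U.* Let $T$ be the intersection of $K$ with the unit ball. It is covered by the compact convex sets
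$$\{U\in T:P^\perp U\in\mathcal V,\ |PU-U_0|\le n^{-10}\},$$
where $P\in\mathcal P$ and $U_0$ runs over an $n^{-10}$-net of the unit ball of $\{U:U=PU\}$. There are at most $\exp(C\rho n\Lambda)$ of these sets. By FACT 2.2(1) and (5.1), one of them, $T_0$, has width at least $w(T)-C\gamma^2m$.

Fix its $P$ and $U_0$, and use the notation of sec. 5.1 with $\mathcal W=P^\perp T_0$. By (2.1),
$$w_0\ge(1+\varepsilon/2)m,\qquad|U_0|^2+|V|^2\le1+3n^{-10}\quad\text{for }V\in\mathcal W.\tag{5.3}$$
Put $z_0=\Phi(U_0)$ and define the sublinear function
$$p(Y)=\langle z_0,Y\rangle+h(\Phi^TY).$$

*Step 2: typical behavior of Φ.* With probability at least $1-Ce^{-m}$, $B$ is good, Lemma 5.2 holds, and:

(a) $\|\Phi\|\le n^4$;

(b) $|z_0|\le(|U_0|+2\gamma)m$;

(c) $\|z_0\|+E_G\|\Phi(V(G))\|\le C\gamma^2m/\sqrt r$;

(d) $p(Y)\le Cw_0$ for all $Y\in\mathcal Y$.

For (a), FACT 2.2(3) bounds all entries of Φ by $n^2$. Claim (b) follows from (P3) and FACT 2.2(1).

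For (c), let $|U|\le1$ and let $x,y$ be unit vectors. By FACT 2.2(3), $x^T\Phi(U)y$ has $L^m$-norm at most $C(\sqrt m+m/\sqrt L)$. Nets of size $e^{Cm}$ for $x$ and $y$ then give $(E\|\Phi U\|^m)^{1/m}\le Cm/\sqrt\ell$. Jensen's and Markov's inequalities, with $r\le\gamma^4\ell$, prove (c).

For (d), apply Lemma 3.2 and (2.2) to the maximum of $h(\Phi^TY)$ over a 1/2-net of $\mathcal Y$. This maximum is at most $Cw_0$ with the required probability. Sublinearity extends the bound to $\mathcal Y$, and (b) controls the term $\langle z_0,Y\rangle$.

*Step 3: the sharp estimate.* Fix a projector Π of rank $r$ on $R^m$ and a matrix $Y_0=\Pi Y_0$ with $\|Y_0\|_*\le\sqrt r$. Let $(Y_j)_{j\ge1}$ be a γ-net of $\{Y\in\mathcal Y:\Pi Y=0\}$, and put
$$\zeta=\min_j\,[\,p(Y_0+Y_j)-|Y_j|(w_0-m)\,].$$
Condition on a good $B$ and on all of $A$ except the blocks $\Pi^\perp A_\mu P^\perp$, and write $E'$ for the conditional expectation. For $V\in\mathcal W$, the quantities $z_0$ and $\langle\Phi V,Y_0\rangle$ are now deterministic. The quantity $\langle\Phi V,Y_j\rangle$ depends only on the free blocks.

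Apply Lemma 3.2 with a single index $i$, and then FACT 2.4. Up to an error $C\gamma^{1/3}w_0$, $E'\zeta$ is at least
$$E_{G,H}\min_j\max_{V\in\mathcal W}\Big[|Y_j|(\langle G,V\rangle-w_0+m)+\langle z_0+|V|H,Y_j\rangle+\langle z_0+\Phi V,Y_0\rangle\Big].$$
Choose $V=V(G)$. For every $j$, the bracket is at least
$$-|h(G)-w_0|-\big(\big|z_0+|V|H\big|-m\big)_+-\sqrt r\,(\|z_0\|+\|\Phi V\|).$$
By (b) and (5.3), $E_H|z_0+|V|H|^2=|z_0|^2+|V|^2m^2\le(1+C\gamma)m^2$. Together with (c), this gives $E'\zeta\ge-C\gamma^{1/3}w_0$ on the event of Step 2.

Conditionally, $\zeta\ge E'\zeta-\gamma m$ except with probability $e^{-\gamma^2m^2/8}$. The pairs $(\Pi,Y_0)$ have an $n^{-10}$-net of size $\exp(Crm\Lambda)\le\exp(C\gamma^4m^2)$. So, after excluding a further event of probability $e^{-m}$, we have $\zeta\ge-C\gamma^{1/3}w_0$ throughout this net.

Now take any such pair $(\Pi',Y')$ and any $Y''\in\mathcal Y$ with $\Pi'Y''=0$. Let $(\Pi,Y_0)$ be the approximating pair. Then $\Pi^\perp Y''$ is within $n^{-10}$ of $Y''$, and it lies in $Y_j+\gamma\mathcal Y$ for some $j$. By (a), (d) and sublinearity,
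$$p(Y'+Y'')\ge|Y''|(w_0-m)-C\gamma^{1/3}w_0.\tag{5.4}$$

*Step 4: conclusion.* For $Y\ne0$, let $Y^{(k)}$ be the sum of the first $k$ terms of its singular value decomposition. Put $\tau=|Y-Y^{(r)}|$, and scale $Y$ so that
$$\max(\|Y^{(r)}\|_*/\sqrt r,\ \tau)=1.$$
Then $\sigma_{r+1}\le r^{-1/2}$ and $\sigma_{2r+1}\le\tau r^{-1/2}$. Hence $Y-Y^{(r)}\in\mathcal Y$ and $Y-Y^{(2r)}\in\tau\mathcal Y$.

Suppose first that $\tau\le c_2$, a small absolute constant. Then $\|Y^{(2r)}\|_*\ge\sqrt r$. Lemma 5.2, (c) and (d) give
$$p(Y)\ge p(Y^{(2r)})-p(Y^{(2r)}-Y)\ge\frac{w_0}{8\sqrt2}-C\gamma^2m-C\tau w_0\ge\frac{w_0}{20}.$$
If $\tau>c_2$, then (5.3) and (5.4) give
$$p(Y)\ge c_2\varepsilon w_0/3-C\gamma^{1/3}w_0\ge c_2\varepsilon w_0/6.$$
In both cases $p(Y)\ge1$. Choose $U\in T_0$ with $P^\perp U=V(\Phi^TY)$. By (a), $\langle\Phi U,Y\rangle\ge p(Y)-n^{-6}|Y|>0$, since $|Y|\le\sqrt r+1$. □

### 5.3 The Threshold for Convex Reconstruction

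**Theorem 5.2** Fix $\varepsilon>0$ and let $m\to\infty$. Let $F$ and $X$ be deterministic, depending arbitrarily on the dimensions, and put $\delta=\delta(D(F,X))$.

(1) Suppose $m\ge(1+\varepsilon)\sqrt\delta$ and $L\gg\sqrt n+n/m$. With probability tending to 1, for every noise $|e|\le\eta$, every minimizer of $MP_{F,\eta}$ satisfies
$$|X^*-X|\le\frac{(2+o(1))\,\eta}{m-\sqrt\delta}.$$

(2) Suppose $\sqrt\delta\ge(1+\varepsilon)m$, $m\gg\log^7n$ and $L\gg\sqrt n+(n/m)\log^7n$. With probability tending to 1, $X$ is not the unique minimizer of $MP_{F,0}$.

*Proof* (1) Apply Theorem 4.1 with an accuracy tending slowly to zero, then (2.1) and FACT 2.1.

(2) Let $K$ be the closure of $D(F,X)$. If $K$ is a subspace, it equals $D(F,X)$ and has dimension $\delta>m^2$, so it meets the kernel nontrivially. Otherwise take $U$ in the relative interior of $K$. By Theorem 5.1, some $U'\in K$ has $\Phi U'=-\Phi U$. The kernel element $U+U'$ lies in the relative interior of $K$. It is therefore nonzero and belongs to $D(F,X)$. □

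**Corollary 5.1** Let $F=|||\cdot|||_1$. Suppose all columns of $X$ have the same $l_1$-norm and exactly $s$ nonzero entries, where $1\le s=o(n)$. Let $L\gg\sqrt n$ and fix $\varepsilon>0$. With probability tending to 1:

(1) if $m^2\ge(2+\varepsilon)ns\log(n/s)$, then $X$ is reconstructed with error $O_\varepsilon(\eta/m)$;

(2) if $m^2\le(2-\varepsilon)ns\log(n/s)$ and also $L\gg\sqrt{n/s}\,\log^7n$, then noise-free reconstruction fails.

*Proof* Because the column norms are equal, $D(F,X)$ is the product of the $l_1$ descent cones of the columns. Statistical dimension is additive over products, and each factor has statistical dimension [7]
$$E\min_{t\ge0}\Big[\sum_{i\le s}(g_i-t)^2+\sum_{s<i\le n}(|g_i|-t)_+^2\Big].$$
Taking $t^2=2\log(n/s)$ bounds this by $(2+o(1))s\log(n/s)$.

For a matching lower bound, let $t_0^2=b\log(n/s)$ with fixed $0<b<2$. With probability tending to 1, more than $st_0^2$ indices $i>s$ have $|g_i|\ge t_0+1$. This handles $t\le t_0$. For $t\ge t_0$, the first sum is at least $(1-o(1))st_0^2$ in probability. Hence $\delta=(2+o(1))ns\log(n/s)$.

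Apply Theorem 5.2. In (2) we may take the largest allowed $m$, since failure persists when measurements are removed. □

## 6 Necessary Condition on Number of Kronecker Terms

The condition $L\ll\sqrt n+n/m$ is equivalent to $L\ell=o(n)$.

### 6.1 Case 1: Gaussian Factors

**Theorem 6.1** Let $m\to\infty$, $m=o(n/\log n)$ and $L\ell=o(n)$. There are deterministic closed convex cones $K_1,K_2$ with
$$\delta(K_1)=o(m^2),\qquad\delta(K_2)/m^2\to\infty,$$
such that, with probability tending to 1, $\ker\Phi\cap K_1\ne\{0\}$ and $\ker\Phi\cap K_2=\{0\}$.

*Proof* Let $N=n-1$, and let $E_0$ be the matrix unit in position $(n,n)$. Let $V$ range over matrices supported on the leading $N$-by-$N$ block, and let $\Phi'$ be the restriction of Φ to that block. Put
$$\kappa=\sqrt{(L\ell+m)/n}\to0,\qquad t_1=\sqrt\kappa\,m/\sqrt n,\qquad t_2=\sqrt\kappa\,n^{3/2}/m,$$
$$K_1=\{uE_0+V:\|V\|_*\le t_1u\},\qquad K_2=\{uE_0+V:t_2\|V\|\le u\}.$$
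Then $\delta(K_1)\le E(|G_{nn}|+t_1\|G\|)^2\le C(1+\kappa m^2)$. For $K_2$, test $G$ against $t_2E_0+O$, where $O$ is the orthogonal polar factor of its leading block. This gives
$$\sqrt{\delta(K_2)}\ge cn^{3/2}/(t_2+\sqrt n)\ge c\min(m/\sqrt\kappa,\ n)\gg m.$$

Let $z=\Phi(E_0)$. It is independent of $\Phi'$, it has rank at most ℓ, and $|z|/m\to1$ in probability. The matrix $W=\Phi'^Tz$ has rank at most $L\ell$, and $E[|W|^2\mid z]=N^2|z|^2$. Thus
$$\|W\|_*\le\sqrt{L\ell}\,|W|=O_P(\kappa n^{3/2}m).\tag{6.1}$$
Every nonzero $uE_0+V\in K_2$ has $u>0$ and
$$\langle\Phi(uE_0+V),z\rangle\ge u(|z|^2-\|W\|_*/t_2).$$
The right side is positive with probability tending to 1. This proves the claim for $K_2$.

For $K_1$, we solve $\Phi'V=z$ with $\|V\|_*\le t_1$. The first approximation is $W/N^2$, with residual $z_1=z-\Phi'W/N^2$. With the factors restricted to their first $N$ columns,
$$\Phi'W=L^{-1}\sum_{\mu,\nu}A_\mu A_\nu^TzB_\nu B_\mu^T.$$
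Given $z$, a diagonal term has mean $N^2z$ and second moment $N^2(N+m+1)^2|z|^2$. An off-diagonal term has mean zero and second moment $m^2N^2|z|^2$. Terms with different index sets $\{\mu,\nu\}$ are uncorrelated. Hence
$$E[|z_1|^2\mid z]\le C|z|^2m/n.\tag{6.2}$$

To remove the residual, write $\Phi'\Phi'^T=\sum_{i\le N}\Xi_i$. Here $\Xi_i=\Psi_i\Psi_i^T$ and $\Psi_i=L^{-1/2}\sum_\mu a_{\mu i}\otimes B_\mu$, where $a_{\mu i}$ is the $i$-th column of $A_\mu$. With probability tending to 1, $(N/2)I\preceq B_\mu B_\mu^T\preceq2NI$ for all μ. Given such $B$, the $\Xi_i$ are independent and $E\Xi_i\succeq(N/2)I$. Wick's formula reads
$$E[a_{\mu i}a_{\nu i}^Ta_{\mu'i}a_{\nu'i}^T]=(\delta_{\mu\nu}\delta_{\mu'\nu'}+m\,\delta_{\mu\nu'}\delta_{\nu\mu'}+\delta_{\mu\mu'}\delta_{\nu\nu'})I,$$
and it gives $\|E\Xi_i^2\|\le12mN^2$. Use $e^{-x}\le1-x+x^2/2$ for $x\ge0$, and FACT 2.5 with $\beta=1/(48mN)$. We get $\Phi'\Phi'^T\succeq(N^2/4)I$, except with probability $m^2e^{-N/(384m)}=o(1)$.

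So some $V_1$ has $\Phi'V_1=z_1$ and $|V_1|\le2|z_1|/N$. Put $V=W/N^2+V_1$. By (6.1) and (6.2),
$$\|V\|_*\le\|W\|_*/N^2+\sqrt n\,|V_1|=O_P(\kappa m/\sqrt n)=o_P(t_1).$$
Therefore $E_0-V\in\ker\Phi\cap K_1$ with probability tending to 1. □

*Remark* 6.1: On block-diagonal matrices $uE_0+V$, the cones $K_1$ and $K_2$ are the descent cones at $-E_0$ of the norms $t_1|u|+\|V\|_*$ and $|u|+t_2\|V\|$. Both examples are thus reconstruction problems.

*Remark* 6.2: A single Kronecker term also fails for the signals of [1]. Let $X$ have first row $(1,\dots,1)$ and all other rows zero, so that $s=1$. If $Lm\le n/3$, Wendel's theorem [22] gives, with probability tending to 1, an entrywise positive vector $v$ with $B_\mu v=0$ for all μ. Subtracting a small multiple of $v^T$ from the first row preserves the measurements and decreases $|||X|||_1$. Hence Theorem 6.1 of [1], which asserts reconstruction for $L=1$ and $m$ of order $\sqrt{ns}\log n$, does not hold as stated. For this signal, $m^2=O(n\log n)$ requires $L\ge c'\sqrt{n/\log n}$ for some $c'>0$.

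### 6.2 Case 2: Arbitrary Factors with Orthonormal Measurements

**Theorem 6.2** Let $m\le n/2$. Let Φ be any random sum of $L$ Kronecker terms with $\Phi\Phi^T=I$. There is a deterministic closed convex cone $K$ with
$$\delta(K)\le C(1+m^2L\ell/n),\qquad P[\ker\Phi\cap K\ne\{0\}]\ge1/2.$$

*Proof* The operator $\Phi^T\Phi$ is a projector of rank $m^2$. So some matrix unit $E_0$ has $E|W|^2\le m^2/n^2$, where $W=\Phi^T\Phi(E_0)$. The rank of $W$ is at most $L\ell$, and $\langle W,E_0\rangle=|W|^2$.

With probability at least 1/2, $|W|^2\le2m^2/n^2\le1/2$. The kernel element $E_0-W$ is then $uE_0+V$, with $u\ge1/2$, $\langle V,E_0\rangle=0$ and $\|V\|_*\le3\sqrt{L\ell}\,m/n$. Take
$$K=\{uE_0+V:\langle V,E_0\rangle=0,\ \|V\|_*\le6u\sqrt{L\ell}\,m/n\},$$
and bound $\delta(K)$ as for $K_1$. □

## 7 Conclusions and Future Works

The critical number of Gaussian Kronecker terms for Gordon's theorem is of order $\sqrt n+n/m$. Above it, the Gaussian measurement count and error bound hold for every convex regularizer, with the same leading constants. When $m\ge\sqrt n\log^7n$, the same number of terms gives the whole Gaussian phase transition. The operator then has slightly more than $mn^{3/2}$ parameters in place of $m^2n^2$.

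Several questions remain open. We do not know whether the logarithms in Theorem 5.1 are needed for smaller $m$, and the powers of ε have not been optimized. Theorem 6.1 does not cover $m$ of order $n/\log n$ or larger. The comparison arguments use Gaussian factors. Finally, $\sqrt n$ is optimal for the class of all cones, and particular regularizers may need fewer terms. For column-wise sparse and flat signals with $s=1$, Corollary 5.1 and Remark 6.2 leave a gap of order $\sqrt{\log n}$.
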